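# Combining Liftings of a Partial Order: How Far the Logic of Relative Likelihood Extends

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern (1997) describes nine ways of lifting a partial preorder on worlds to sets of worlds. The logic of the one he studies has a finite axiomatization and is co-NP-complete. We show how far these facts survive when liftings are combined, still without nesting. Three of the nine compare all pairs of worlds, six are optimistic, and the mirror images of those six are pessimistic. For every nonempty set of these fifteen liftings, validity is EXPTIME-complete if the set meets all three families, PSPACE-complete if it meets the all-pairs family and exactly one other, and co-NP-complete otherwise. Over total preorders it is always co-NP-complete. We finitely axiomatize any two of Halpern's operator, its mirror image, and the strict all-pairs operator. No language that meets all three families can be axiomatized by finitely many schemas and modus ponens: reasoning about $N$ exclusive alternatives can require a single axiom with $2^{N/2-O(\log N)}$ comparisons.

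## 1. Introduction

A *lifting* turns a preorder $\succeq$ on worlds into a relation on sets of worlds. If $\succeq$ measures likelihood, a lifting gives meaning to the claim that one formula is more likely than another. Halpern (1997) describes nine liftings and concentrates on one, $\succ^s$, which generalizes a definition of Lewis (1973). He proves a representation theorem for it, derives a finite complete axiomatization AX for Boolean combinations of statements $\varphi\gg\psi$, and observes that validity is co-NP-complete. In these respects partial orders behave as well as total ones. He suggests asking the same questions about the other liftings.

An agent may well use more than one. Up to the choice between weak and strict comparison, there are three natural claims that she can make about sets $U$ and $V$:

- *all-pairs:* every world in $U$ beats every world in $V$;
- *optimistic:* every world in $V$ is beaten by some world in $U$;
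- *pessimistic:* every world in $U$ beats some world in $V$.

Halpern's nine liftings are of the first two kinds. Each kind alone has a co-NP-complete logic, and over total preorders so does every mixture. We show that over partial preorders, mixing has a large cost. The table gives the picture for one strict operator of each kind.

| Kinds used | Validity | Finitely axiomatizable |
|---|---|---|
| optimistic and pessimistic | co-NP-complete | yes |
| all-pairs and one other | PSPACE-complete | yes |
| all three | EXPTIME-complete | no |

The complexity column and the final "no" hold for all the variant liftings as well. The PSPACE and EXPTIME lower bounds need no nesting, only conjunctions of literals, and only logarithmically many primitive propositions.

The failure of axiomatizability is severe. The conditions in Halpern's representation theorem involve three comparisons at a time. With all three kinds, an inconsistency among $N$ alternatives can be invisible until exponentially many comparisons are examined together.

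Section 2 defines the liftings and isolates the interaction behind the hardness results. Section 3 treats complexity and model size, and Section 4 treats axiomatizations. Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are collected in Appendix A.

## 2. Three Families of Liftings

A *preferential structure* is a triple $M=(W,\succeq,\pi)$, where $\succeq$ is a preorder on $W$ and $\pi$ gives each world a truth assignment. Different worlds may have the same assignment, and $W$ may be infinite or empty. We say that $u$ is *above* $v$ if $u\succeq v$, and *strictly above* $v$, written $u\succ v$, if in addition $v\not\succeq u$. Let ${\downarrow}X$ be the set of worlds that have some world of $X$ above them.

We keep Halpern's names for the liftings.

1. The *all-pairs* liftings are $\rhd_1$, $\rhd_2$, and $\rhd_3$. We have $U\rhd_1V$ if $u\succeq v$ for all $u\in U$ and $v\in V$. We have $U\rhd_2V$ if $U\rhd_1V$ and not $V\rhd_1U$. We have $U\rhd_3V$ if $u\succ v$ for all $u\in U$ and $v\in V$.

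2. The *optimistic* liftings are $\succeq^s$, $\succ'$, $\succ^s$, $\rhd_4$, $\rhd_5$, and $\rhd_6$. We have $U\succeq^sV$ if $V\subseteq{\downarrow}U$, and $U\succ'V$ if ${\downarrow}V\subsetneq{\downarrow}U$. We have $U\succ^sV$ if $U\ne\emptyset$ and each $v\in V$ has some $u\in U$ strictly above it that *dominates* $V$, meaning that no world of $V$ is strictly above $u$. The liftings $\rhd_4,\rhd_5,\rhd_6$ apply these three, respectively, to $U-V$ and $V-U$. (For $\rhd_6$ this builds in the nonemptiness and domination clauses that Halpern proposes.)

3. The *pessimistic* liftings are the mirror images of the optimistic ones. The mirror image of $R$ relates $U$ to $V$ if $V\,R\,U$ holds when the preorder is reversed.

For a set $\mathcal R$ of liftings, $\mathcal L(\mathcal R)$ consists of the Boolean combinations of *comparisons* $\varphi\,R\,\psi$, where $R\in\mathcal R$ and $\varphi,\psi$ are propositional. A comparison is true in $M$ if $R$ relates the set of $\varphi$-worlds to the set of $\psi$-worlds. A *literal* is a comparison or its negation. We write $\gg$ for $\succ^s$, $\gg_p$ for its mirror image, and $\gg_a$ for $\rhd_3$.

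Call $\rhd_1$, $\rhd_3$, $\succeq^s$, $\succ^s$, and the mirror images of the last two *primitive*. Every comparison is a Boolean combination of at most two primitive comparisons from its own family.

**Lemma 2.1:**

*(a) $U\succ^sV$ iff $U\neq\emptyset$ and $V\subseteq{\downarrow}(U-{\downarrow}V)$. If $W$ is finite, this holds iff $U\ne\emptyset$ and every world of $V$ has a world of $U$ strictly above it.*

*(b) On disjoint sets, every optimistic lifting is implied by $\succ^s$ and implies $\succeq^s$. Every all-pairs lifting implies $\rhd_1$, and on nonempty sets is implied by $\rhd_3$.*

*(c) If $R$ is $\succeq^s$, $\succ'$, or $\succ^s$, then $X\succeq^sY$ and $Y\,R\,Z$ imply $X\,R\,Z$.*

**Proof:** Deferred to Appendix A. ∎

**Example 2.2:** Suppose that $(\varphi\gg_a\beta)\wedge\neg(\psi\gg\beta)$ holds. A $\psi$-world above a $\varphi$-world would be strictly above every $\beta$-world, and would make $\psi\gg\beta$ true. So no $\psi$-world is above any $\varphi$-world. The negated comparison asserts only that one witness exists. The all-pairs comparison turns this into a prohibition on all $\varphi$-worlds. ∎

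To exploit this, we use four kinds of *constraints* on structures:

- $\mathrm{Some}(\varphi)$: there is a $\varphi$-world.
- $\mathrm{Up}(\varphi,\psi)$: every $\varphi$-world has a $\psi$-world above it.
- $\mathrm{Down}(\varphi,\psi)$: every $\varphi$-world has a $\psi$-world below it.
- $\mathrm{Ban}(\varphi,\psi)$: no $\psi$-world is above a $\varphi$-world.

**Lemma 2.3:** *Let $\Sigma$ be a finite set of constraints in which the two arguments of each Up, Down, and Ban are mutually exclusive. Fix an all-pairs lifting, an optimistic lifting and, if Down occurs in $\Sigma$, a pessimistic lifting. In polynomial time we can construct a conjunction $\Sigma^*$ of literals using these liftings and $O(\log|\Sigma|)$ new primitive propositions, such that*

*(a) if $\Sigma$ has a finite antisymmetric model, then $\Sigma^*$ has a finite model;*

*(b) every model of $\Sigma^*$ has a substructure that satisfies $\Sigma$.*

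*If the optimistic lifting is $\succ^s$, then $\Sigma^*$ has two more negated literals than $\Sigma$ has Ban constraints.*

**Proof:** Deferred to Appendix A. ∎

Below, *labels* are distinct complete conjunctions over a set of primitive propositions. Thus $N$ labels are mutually exclusive and need only $\lceil\log_2N\rceil$ primitive propositions.

## 3. Complexity and Model Size

We first record what can be said about small models.

**Proposition 3.1:** *Let $\sigma$ be a satisfiable conjunction of $k$ primitive literals, of which $q$ are negated.*

*(a) $\sigma$ has a model with at most $4k2^q+2q$ worlds.*

*(b) If none or all of its literals are all-pairs, then $\sigma$ has a model with $O(k^2)$ worlds.*

*(c) If $\sigma$ has a totally preordered model, then it has one with at most $4k$ worlds.*

**Proof:** Deferred to Appendix A. ∎

In particular, a formula is valid iff it is true in all finite structures. The factor $2^q$ in part (a) cannot be improved.

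**Theorem 3.2:** *For every $q\geq1$ there is a satisfiable conjunction of literals in $\mathcal L(\gg,\gg_a)$, of length polynomial in $q$ and with $q+2$ negated literals, all of whose models have at least $2^q$ worlds.*

**Proof:** Let $E_j$ say that exactly $j$ of $p_1,\dots,p_q$ are true. These formulas can be chosen to have polynomial length (Wegener, 1987). Take the constraints
$$\mathrm{Some}(E_0),\qquad \mathrm{Ban}(p_i,\neg p_i),\qquad \mathrm{Up}(E_j\wedge\neg p_i,\ E_{j+1}\wedge p_i)$$
for $1\le i\le q$ and $0\le j<q$. They hold in the lattice of subsets of $\{p_1,\dots,p_q\}$.

In any model, consider a world at which exactly the propositions in $S$ are true, and let $p_i\notin S$. Some world above it makes $p_i$ true and has $|S|+1$ true propositions. By the bans, these are exactly $S\cup\{p_i\}$. So all $2^q$ assignments occur. Now apply Lemma 2.3. ∎

**Theorem 3.3:** *Let $\mathcal R$ be a nonempty set of the fifteen liftings. The validity problem for $\mathcal L(\mathcal R)$ is*

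*(a) EXPTIME-complete if $\mathcal R$ meets all three families;*

*(b) PSPACE-complete if $\mathcal R$ meets the all-pairs family and exactly one other;*

*(c) co-NP-complete otherwise.*

*In (a) and (b), hardness already holds for satisfiability of conjunctions of literals in which the number of primitive propositions is logarithmic in the length. Over totally preordered structures, validity is co-NP-complete for every $\mathcal R$.*

**Proof:** We prove the lower bound in (b) here and the other claims in Appendix A. By symmetry, assume that $\mathcal R$ contains an optimistic lifting.

We reduce from truth of a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m)$ with clauses $C_j$ (Stockmeyer & Meyer, 1973). The labels are $\lambda_0$, $\mathit{set}(i,b)$, and $\mathit{check}(i,b)$, for $1\le i\le n$ and $b\in\{0,1\}$. Put $\lambda_i=\mathit{set}(i,0)\vee\mathit{set}(i,1)$. The constraints are:

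- $\mathrm{Some}(\lambda_0)$;
- $\mathrm{Up}(\lambda_{i-1},\lambda_i)$, if $Q_i$ is existential;
- $\mathrm{Up}(\lambda_{i-1},\mathit{set}(i,b))$ for both values of $b$, if $Q_i$ is universal;
- $\mathrm{Up}(\lambda_n,\gamma_j)$ for each $j$, where $\gamma_j$ is the disjunction of those $\mathit{check}(i,b)$ for which $x_i=b$ satisfies $C_j$;
- $\mathrm{Ban}(\mathit{set}(i,b),\mathit{check}(i,1-b))$ for all $i$ and $b$.

If the formula is true, draw the tree of a winning strategy with its root at the bottom. Above the leaf for $(b_1,\dots,b_n)$, place new worlds labeled $\mathit{check}(i,b_i)$ for all $i$. This is a finite antisymmetric model.

Conversely, given a model, the existential player follows the Up constraints from a $\lambda_0$-world. A play yields an ascending sequence of worlds labeled $\mathit{set}(i,b_i)$. For each clause, some $\mathit{check}(i,b)$ that satisfies it lies above the last world, and hence above the whole sequence. The ban forces $b=b_i$, so the play satisfies every clause. Lemma 2.3 completes the reduction. ∎

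## 4. Axiomatizations

Let $K\varphi$ abbreviate $\neg(\neg\varphi\gg\mathit{false})$, which says that $\varphi$ holds at all worlds. Halpern's system AX has modus ponens, all instances of propositional tautologies, $K\varphi$ for each tautology $\varphi$, and three schemas:

L2. $\neg(\varphi\gg\varphi)$

L3. $((\varphi_1\vee\varphi_2)\gg\varphi_3)\wedge((\varphi_1\vee\varphi_3)\gg\varphi_2)\Rightarrow(\varphi_1\gg(\varphi_2\vee\varphi_3))$

L4. $K(\varphi\Rightarrow\varphi')\wedge K(\psi'\Rightarrow\psi)\wedge(\varphi\gg\psi)\Rightarrow(\varphi'\gg\psi')$

Despite Theorem 3.3(b), the operator $\gg_a$ can be added with finitely many schemas. Let $\mathrm{AX}^a$ extend AX by the following.

A1. $(\varphi\gg_a\mathit{false})\wedge(\mathit{false}\gg_a\varphi)$

A2. $K(\varphi'\Rightarrow\varphi)\wedge K(\psi'\Rightarrow\psi)\wedge(\varphi\gg_a\psi)\Rightarrow(\varphi'\gg_a\psi')$

A3. $(\varphi\gg_a\psi)\wedge(\varphi'\gg_a\psi)\Rightarrow((\varphi\vee\varphi')\gg_a\psi)$, and $(\varphi\gg_a\psi)\wedge(\varphi\gg_a\psi')\Rightarrow(\varphi\gg_a(\psi\vee\psi'))$

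A4. $(\varphi\gg_a\psi)\wedge(\varphi\gg\mathit{false})\Rightarrow(\varphi\gg\psi)$

A5. $(\varphi\gg_a\psi)\wedge(\psi\gg\chi)\Rightarrow(\varphi\gg_a\chi)$

A6. $(\varphi\gg_a\beta)\wedge\neg(\psi\gg\beta)\wedge(\varphi\gg\mathit{false})\wedge((\chi\vee\psi)\gg\varphi)\Rightarrow(\chi\gg\varphi)$

Axiom A6 expresses Example 2.2: worlds that are banned from lying above $\varphi$-worlds cannot help to beat $\varphi$.

The *mirror image* of a system replaces $\varphi\gg\psi$ by $\psi\gg_p\varphi$ and $\varphi\gg_a\psi$ by $\psi\gg_a\varphi$. Let $\mathrm{AX}^p$ consist of AX, its mirror image, and $(\varphi\gg\mathit{false})\Leftrightarrow(\mathit{false}\gg_p\varphi)$.

**Theorem 4.1:** *With respect to preferential structures, $\mathrm{AX}^a$ is sound and complete for $\mathcal L(\gg,\gg_a)$, its mirror image is sound and complete for $\mathcal L(\gg_p,\gg_a)$, and $\mathrm{AX}^p$ is sound and complete for $\mathcal L(\gg,\gg_p)$.*

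**Proof:** Deferred to Appendix A. The main step is a joint representation theorem, Lemma A.2. ∎

This cannot be carried over to all three families. In the next theorem, "propositional consequence" treats comparisons as independent propositional variables.

**Theorem 4.2:** *Suppose that $\mathcal R$ meets all three families, and let $m\ge3$. There is a valid formula in $\mathcal L(\mathcal R)$, built from comparisons between disjunctions of $4m+1$ labels, that is not a propositional consequence of the valid formulas containing fewer than $\frac12\binom{2m-1}{m}$ comparisons. Hence no finite set of schemas, together with tautologies and modus ponens, is sound and complete for $\mathcal L(\mathcal R)$.*

**Proof:** Choose in $\mathcal R$ an all-pairs lifting $\rhd$, an optimistic lifting $R$, and a pessimistic lifting $R'$. Let $n=2m-1$. The labels are $a,b,e$, and $y_i,z_i$ for $1\le i\le n$. Let $I$ and $J$ range over the $m$-element subsets of $\{1,\dots,n\}$, and write $y_I$ and $z_I$ for the corresponding disjunctions. Let $\sigma$ be the conjunction of

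1. $z_i\rhd y_i$ for all $i$;
2. $y_I\;R\;b$ for all $I$;
3. $a\;R'\;z_I$ for all $I$;
4. $a\rhd e$ and $\neg(a\rhd(b\vee e))$.

*The formula $\sigma$ is unsatisfiable.* Take any $a$-world $u$ and $b$-world $v$. By (2), the set of $i$ such that a $y_i$-world is above $v$ meets every $I$, so it has at least $m$ elements. By (3), the same is true of the set of $i$ such that a $z_i$-world is below $u$. These sets intersect, so (1) gives $u\succeq v$, and gives $u\succ v$ if $\rhd$ is $\rhd_3$. Together with $a\rhd e$, this yields $a\rhd(b\vee e)$ for each choice of $\rhd$, contradicting (4).

*Structures that nearly satisfy $\sigma$.* Let $M_0$ have one world for each of $e,y_i,z_i$, and an $a$-world $a_J$ and a $b$-world $b_J$ for each $J$. Worlds with the same label get the same truth assignment. The order is generated by
$$a_J\succ z_i\succ y_i\succ b_J\quad(i\in J),\qquad a_J\succ e .$$
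Let $M_I$ add one more $b$-world $b^*$. It is minimal, and lies below the $y_i$ with $i\notin I$ and the worlds above those. Then $a_I$ is not above $b^*$. By Lemma 2.1, $M_I$ satisfies every literal of $\sigma$ except $y_I\;R\;b$.

*Each primitive comparison has the same truth value in all the $M_I$, with at most one exception.* The sides of a comparison determine sets $U,V$ of labels that do not depend on $I$. There are three cases.

- An all-pairs comparison with two nonempty sides, one of which contains $b$, is false in every $M_I$. Indeed, $b$-worlds are minimal, and no label has all its worlds above all the $b$-worlds. Other all-pairs comparisons are not affected by $b^*$.

- A pessimistic comparison depends only on the sets of labels found strictly below the worlds of each label. Nothing is strictly below any $b$-world, and every world strictly above $b^*$ already has a $b$-world below it in $M_0$. So $b^*$ changes nothing.

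- An optimistic comparison can differ between $M_0$ and $M_I$ only if it is true in $M_0$, $b\in V$, and $b^*$ has no witness in $U$. Let $S=\{i: y_i\in U\text{ or }z_i\in U\}$. Since $b^*$ has no witness, $a\notin U$ and $S\subseteq I$. If the comparison is weak, then also $b\notin U$. Since every $b_J$ has a witness, $S$ meets every $J$, so $|S|\ge m$. Thus $S=I$, which can happen for only one $I$.

It follows that every comparison has the same truth value in all but at most two of the $\binom{2m-1}{m}\ge10$ structures $M_I$. Assign it this majority value. The resulting assignment satisfies $\sigma$.

If a formula has fewer than $\frac12\binom{2m-1}{m}$ comparisons, then some $M_I$ agrees with the majority on all of them. So if the formula is valid, the majority assignment satisfies it. Hence $\neg\sigma$ is not a propositional consequence of such formulas. Finally, an instance of a schema has no more comparisons than the schema, and $m$ is arbitrary. ∎

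With $N=4m+1$ labels, the bound is $2^{N/2-O(\log N)}$. Only the constant in the exponent can be improved, since there are at most $15\cdot4^N$ comparisons between sets of labels.

## 5. Related Work

We first consider work on liftings. The closest is that of Halpern (1997), who takes $\rhd_1$ from Doyle, Shoham, and Wellman (1991). Small models and co-NP-completeness for $\gg$ alone follow from the results of Friedman and Halpern (1994). Proposition 3.1(b) uses their idea of a disjoint union of small models. Lemma A.2 adapts the canonical construction of Kraus, Lehmann, and Magidor (1990). Lemma 2.1(a) is in the spirit of Boutilier's (1994) modal translation of conditionals.

The pessimistic lifting is familiar from power domains (Smyth, 1978). Kaci and van der Torre (2008) combine optimistic, pessimistic, and all-pairs preferences over total preorders. Van Benthem, Girard, and Roy (2009) define such preferences in a modal language, assuming totality for the all-pairs versions. Harrison-Trainor, Holliday, and Icard (2017) study a different lifting, which captures comparisons under sets of probability measures. Chang (2026) asks which lifting schemes preserve properties of orders. We know of no earlier determination of the complexity or finite axiomatizability of the mixed languages over partial preorders.

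We now consider lower bounds for related logics. Reductions from quantified Boolean formulas to modal logic go back to Ladner (1977), and Hemaspaandra (1996) shows how a universal modality can raise complexity to EXPTIME. Relational syllogistics (Pratt-Hartmann & Moss, 2009; Ivanov & Vakarelov, 2012) contain quantifier patterns like ours, interpreted over arbitrary binary relations. Our setting differs in that the relation is transitive, which makes the optimistic and pessimistic patterns easy until Example 2.2 becomes available. Our upper bounds use the standard methods of filtration and elimination.

Pratt-Hartmann and Moss also prove that certain syllogistics have no finite proof system, and the use of structures that each omit one premise is a standard device for such results. Theorem 4.2 is notable for its size. For comparison, comparative probability requires cancellation conditions of unbounded length, but on $N$ atoms, conditions with $O(N)$ distinct comparisons suffice (Fishburn, 1996).

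## 6. Conclusion

Halpern's co-NP bound extends to every combination of the fifteen liftings over total preorders. Over partial preorders, unless NP = PSPACE, it extends exactly to the combinations that do not mix an all-pairs lifting with a lifting of another kind. His completeness theorem extends to any two of $\gg$, $\gg_p$, and $\gg_a$, and to no language that meets all three families. We have not determined whether every other combination that omits a family is finitely axiomatizable.

## Appendix A. Proofs

**Proof of Lemma 2.1:** (a) Suppose that $U\succ^sV$ and $v\in V$. Choose $u\in U$ strictly above $v$ that dominates $V$. If $u\notin{\downarrow}V$, we are done. Otherwise $v'\succeq u$ for some $v'\in V$. Choose $u'\in U$ with $u'\succ v'$. A world of $V$ above $u'$ would be strictly above $u$, so $u'\notin{\downarrow}V$, and $u'\succeq v$.

Conversely, a world of $U-{\downarrow}V$ that is above $v\in V$ is strictly above $v$ and dominates $V$. In the finite case, a world strictly above a maximal world of $V$ dominates $V$, which gives the second description.

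(b) On disjoint sets, $\rhd_4,\rhd_5,\rhd_6$ coincide with $\succeq^s,\succ',\succ^s$. By (a), $U\succ^sV$ gives $V\subseteq{\downarrow}U$ and $U\not\subseteq{\downarrow}V$, so $U\succ'V$. The other implications are immediate.

(c) For $\succeq^s$ and $\succ'$, use ${\downarrow}Y\subseteq{\downarrow}X$. For $\succ^s$, use (a) and the fact that the complement of ${\downarrow}Z$ is closed upward. ∎

**Proof of Lemma 2.3:** Let the liftings be $\rhd$, $R$, and $R'$. Over new primitive propositions, take labels $\mathit{main}$ and $e$. Conjoin $\mathit{main}$ to every argument in $\Sigma$, and add $\mathrm{Ban}(\mathit{main},e)$ and $\mathrm{Ban}(e,\mathit{main})$. Take three more labels $f_i,g_i,h_i$ for the $i$th ban. Translate the constraints as follows.

- $\mathrm{Some}(\varphi)$ becomes $\neg(\mathit{false}\;R\;\varphi)$ if $R$ is $\succeq^s$ or $\rhd_4$, and $\varphi\;R\;\mathit{false}$ otherwise. In both cases it says that a $\varphi$-world exists.
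- $\mathrm{Up}(\varphi,\psi)$ becomes $(\psi\vee e)\;R\;\varphi$.
- $\mathrm{Down}(\varphi,\psi)$ becomes $\varphi\;R'\;(\psi\vee e)$.
- The $i$th ban $\mathrm{Ban}(\varphi,\psi)$ becomes $((\varphi\vee f_i)\rhd g_i)\wedge(g_i\;R\;h_i)\wedge\neg(\psi\;R\;h_i)$.

Every comparison has disjoint sides, so we may assume that $R$ is $\succeq^s$, $\succ'$, or $\succ^s$.

(a) Label all worlds of the given model $\mathit{main}$, and add an isolated $e$-world. For the $i$th ban, add a chain $f_i\succ g_i\succ h_i$, put $g_i$ below every $\varphi$-world, and close under transitivity. This does not change the order on the $\mathit{main}$-worlds and $e$.

The structure is finite and antisymmetric. The worlds $e$ and $f_i$ supply the required nonemptiness. So the comparisons that translate Up and Down, and the two unnegated comparisons for each ban, hold for $\succ^s$, its mirror image, or $\rhd_3$, as appropriate. No $\psi$-world is above $h_i$, so $\psi\succeq^sh_i$ fails. By Lemma 2.1(b), $\Sigma^*$ holds.

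(b) Suppose that a model of $\Sigma^*$ violates the $i$th ban. Then some $\psi$-world is above a $\varphi$-world, and so above all $g_i$-worlds. Thus $\psi\succeq^sg_i$, and Lemma 2.1(c) gives $\psi\;R\;h_i$, a contradiction. So all the bans hold. In particular, no $e$-world is comparable with a $\mathit{main}$-world. By Lemma 2.1(b), the $\mathit{main}$-worlds satisfy the Up and Down constraints, and hence $\Sigma$. ∎

For the upper bounds, fix a conjunction $\sigma$ of $k$ primitive literals. A *point* is a truth assignment to the primitive propositions of $\sigma$ and to new propositions $d_1,\dots,d_k$. Its *vector* is $d=(d_1,\dots,d_k)$. Order points by comparing their vectors coordinatewise, so that every set of points is a finite structure. The constraint $\mathrm{All}(\varphi)$ says that every world satisfies $\varphi$.

**Lemma A.1:** *There is a family of sets of All, Some, Up, and Down constraints, each computable in polynomial time from $\sigma$ and an index of $O(k^2)$ bits, with the following properties.*

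*(a) A set of points that satisfies a member of the family satisfies $\sigma$.*

*(b) If $\sigma$ has a model $M$, then some set of points satisfies a member of the family. This set is totally preordered if $M$ is.*

*(c) Down occurs only if $\sigma$ has a pessimistic literal.*

**Proof:** For the $i$th literal, the index selects a row of the table with that literal and, where needed, a vector $t\in\{0,1\}^k$. The member consists of the constraints in the selected rows. Pessimistic literals use the mirror images of the first five rows, exchanging Up with Down and $d_i$ with $\neg d_i$. The middle column is used only in proving (b). There $U$ and $V$ are the sets of $\varphi$-worlds and $\psi$-worlds of $M$.

| Literal | Case, and where $d_i$ is true | Constraints |
|---|---|---|
| $\varphi\succeq^s\psi$ | nowhere | $\mathrm{Up}(\psi,\varphi)$ |
| $\neg(\varphi\succeq^s\psi)$ | outside ${\downarrow}U$ | $\mathrm{All}(d_i\Rightarrow\neg\varphi)$, $\mathrm{Some}(d_i\wedge\psi)$ |
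| $\varphi\succ^s\psi$ | outside ${\downarrow}V$ | $\mathrm{All}(d_i\Rightarrow\neg\psi)$, $\mathrm{Up}(\psi,\varphi\wedge d_i)$, $\mathrm{Some}(\varphi)$ |
| $\neg(\varphi\succ^s\psi)$ | $U=\emptyset$; nowhere | $\mathrm{All}(\neg\varphi)$ |
| $\neg(\varphi\succ^s\psi)$ | $v\in V-{\downarrow}(U-{\downarrow}V)$; above $v$ | $\mathrm{Some}(d_i\wedge\psi)$, $\mathrm{Up}(d_i\wedge\varphi,\psi)$ |
| $\varphi\rhd_1\psi$ | nowhere | $\mathrm{All}(\psi\Rightarrow d\le t)$, $\mathrm{All}(\varphi\Rightarrow d\ge t)$ |
| $\varphi\rhd_3\psi$ | outside ${\downarrow}V$ | those of the previous row, $\mathrm{All}(\psi\Rightarrow\neg d_i)$, $\mathrm{All}(\varphi\Rightarrow d_i)$ |
| $\neg(\varphi\rhd_1\psi)$ or $\neg(\varphi\rhd_3\psi)$ | $u\in U$, $v\in V$, $u\not\succeq v$; above $v$ | $\mathrm{Some}(\psi\wedge d_i)$, $\mathrm{Some}(\varphi\wedge\neg d_i)$ |
| $\neg(\varphi\rhd_3\psi)$ | $u\in U$, $v\in V$, $u\succeq v\succeq u$; nowhere | $\mathrm{Some}(\varphi\wedge d=t)$, $\mathrm{Some}(\psi\wedge d=t)$ |

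(a) In a set of points, each $d_i$ is preserved upward. With Lemma 2.1(a), this shows that the constraints in each row imply its literal.

(b) For each literal choose a row whose case holds in $M$, and interpret $d_i$ as indicated. Each $d_i$ is true on an upward closed set. So the map sending each world to its point preserves the order, and its image is totally preordered if $M$ is.

In the sixth and seventh rows, let $t$ be the coordinatewise maximum of the vectors of the worlds in $V$ (zero if $V$ is empty). In the last row, let $t$ be the common vector of $u$ and $v$. The selected constraints then hold in $M$, and they pass to the image.

Part (c) is clear from the table. ∎

**Proof of Proposition 3.1:** By Lemma A.1, we may start with a finite model $M$, totally preordered in case (c).

(a) For each negated literal, fix a witness and an upward closed set as follows.

- For an optimistic literal, take a world $v$ of the right side with no world of the left side above it (strictly above, for $\succ^s$). The set consists of the worlds above $v$.
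- For a pessimistic literal, take the corresponding world $u$ of the left side. The set consists of the worlds not below $u$.
- For an all-pairs literal, take a violating pair $u,v$. The set consists of the worlds above $v$.

No witness is needed if a strict comparison fails merely because a side is empty. Let $\delta(w)$ be the vector of at most $q$ bits that records which of these sets contain $w$, and let $r(w)=|{\downarrow}\{w\}|$. Define
$$w\succeq^*w'\quad\text{iff}\quad\delta(w)\ge\delta(w')\text{ and }r(w)\ge r(w').$$
Then $\succeq^*$ contains $\succeq$, and $\succ^*$ contains $\succ$. Keep the witnesses. For each value of $\delta$ and each side of each literal, also keep a world of greatest $r$ and one of least $r$ among the worlds with that value that satisfy that side, if there are any. At most $4k2^q+2q$ worlds remain.

Unnegated all-pairs literals clearly still hold. For an unnegated optimistic literal, replace any witness by the retained world of the same side with the same $\delta$ and greatest $r$. Pessimistic literals are symmetric.

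If $v$ is the witness of a negated optimistic or all-pairs literal, then $w\succeq^*v$ implies $w\succeq v$, by the corresponding bit of $\delta$. Hence $w\succ^*v$ implies $w\succ v$. So the negated literal still holds. Again pessimistic literals are symmetric.

(b) If all literals are all-pairs, keep only the witnesses. Suppose that none is, and that $q>0$. For each negated literal, apply the construction in (a) to that literal together with all the unnegated ones. Take the disjoint union of the results, with no comparabilities between parts. The unnegated literals hold in every part, and hence in the union. Witnesses remain witnesses, and a side that is empty in $M$ remains empty. The union has $O(k^2)$ worlds. If $q=0$, use (a) directly.

(c) Keep a greatest and a least world of each nonempty side. In a finite total preorder, these worlds determine every primitive comparison. ∎

**Proof of Theorem 3.3, remaining claims:** A formula is satisfiable iff some choice of truth values for its primitive comparisons makes it true and gives a satisfiable conjunction $\sigma$.

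*The co-NP bounds.* Membership follows from Proposition 3.1(b) and (c). For hardness, let $\varphi$ be propositional and let $p$ be new. Of the comparison $(\varphi\wedge p)\,R\,(\varphi\wedge\neg p)$ and its negation, take the one that is false when both sides are empty. It is satisfiable iff $\varphi$ is, and in that case it holds in a chain of two worlds.

*The EXPTIME upper bound.* Run through all choices of $\sigma$ and all indices in Lemma A.1. Call a point *allowed* if it meets the All constraints. Sets of allowed points that satisfy the Up and Down constraints are closed under union, so there is a largest one, $P$. It can be computed in exponential time by repeatedly deleting points that lack a witness. It remains to test the Some constraints on $P$.

*The PSPACE upper bound.* By symmetry, assume that there are no Down constraints. Number the constraints $\mathrm{Up}(\varphi_j,\psi_j)$, and say that a point *needs* $j$ if it satisfies $\varphi_j$. Let $T(d)$ be the set of $j$ such that $P$ contains a $\psi_j$-point whose vector is at least $d$. An allowed point with vector $d$ is in $P$ iff all its needs lie in $T(d)$.

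We claim that $T(d)$ is the largest set $T$ with the following property: each $j\in T$ either lies in $T(d')$ for some $d'>d$, or $\psi_j$ holds at an allowed point with vector $d$ whose needs all lie in $T$. Certainly $T(d)$ has the property. If $T$ has it, then adding to $P$ the allowed points with vector $d$ and needs in $T$ preserves the Up constraints. So these points are already in $P$, and $T\subseteq T(d)$.

This gives a recursion of depth at most $k+1$. At each level, the vectors $d'$, the sets $T$, and the points can be enumerated in polynomial space. So membership in $P$, and hence the Some constraints, can be tested in polynomial space.

*The EXPTIME lower bound.* We reduce from acceptance by an alternating Turing machine with polynomial space (Chandra, Kozen, & Stockmeyer, 1981). Assume that it uses cells $1,\dots,n$, moves its head at every step, and halts on every path. Accepting states are universal states without moves, and rejecting states are existential states without moves. We use polynomially many labels:

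- $\mathit{cell}(j,\tau)$ and $\mathit{copy}(j,\tau)$, for each cell $j$ and tape symbol $\tau$;
- *snapshots* $s=(q,h,\rho)$, consisting of a state, a head position, and a partial description $\rho$ of the tape. Either $\rho$ specifies exactly two cells, one of them $h$, or $s$ is the full initial configuration;
- *moves* $\mu=(q',h,h',\tau)$, meaning that the machine writes $\tau$ in cell $h$, moves to the adjacent cell $h'$, and enters state $q'$.

The constraints are as follows, where $s=(q,h,\rho)$ and $\mu=(q',h,h',\tau)$.

1. $\mathrm{Some}$ of the initial snapshot.
2. $\mathrm{Down}(s,\mathit{cell}(j,\rho(j)))$ if $\rho$ specifies $j$, and $\mathrm{Down}(s,\bigvee_\kappa\mathit{cell}(j,\kappa))$ otherwise.
3. If $q$ is universal, $\mathrm{Up}(s,\mu)$ for each move $\mu$ available at $s$. If $q$ is existential, a single Up constraint from $s$ to the disjunction of these moves.
4. $\mathrm{Up}(\mu,\bigvee_\kappa\mathit{copy}(j,\kappa))$ for each $j\ne h$.
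5. $\mathrm{Down}(\mu,\bigvee_\kappa(q',h',\{h\mapsto\tau,\ h'\mapsto\kappa\}))$.
6. $\mathrm{Ban}(\mathit{cell}(j,\kappa),\mathit{copy}(j,\kappa'))$ whenever $\kappa\ne\kappa'$.

Suppose that these constraints have a model. Write $C_j$ for the symbol in cell $j$ of a configuration $C$. Say that $w$ *represents* $C$ if its label is a snapshot that agrees with $C$, and a $\mathit{cell}(j,C_j)$-world is below $w$ for every $j$. By (1) and (2), the initial configuration is represented.

Let $w$ represent $C$. Let $u$ be above $w$ and labeled by a move that takes $C$ to $C'$, and let $w'$ be the world below $u$ given by (5). For $j\neq h$, some $\mathit{copy}(j,\cdot)$-world is above $u$. By (6), all $\mathit{cell}(j,\cdot)$-worlds below $u$ therefore carry the same symbol, which must be $C_j=C'_j$. With (2), this shows that the label of $w'$ agrees with $C'$ and that $w'$ represents $C'$. By (3) and induction on the length of the longest remaining computation, every reachable represented configuration is accepting.

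Conversely, suppose that the machine accepts. Take one world for each $\mathit{cell}$ label and each $\mathit{copy}$ label. For each reachable accepting configuration $C$, take a world $(C,s)$ for each snapshot $s$ that agrees with $C$. Also take a world $(C,\mu)$ for each move $\mu$ from $C$ to an accepting configuration $C'$. Generate the order by
$$\mathit{cell}(j,C_j)\prec(C,s)\prec(C,\mu),\qquad(C',s')\prec(C,\mu),\qquad(C,\mu)\prec\mathit{copy}(j,C_j)\quad(j\ne h).$$
It has four layers, so it is antisymmetric, and (1)–(5) hold. A world $\mathit{cell}(j,\kappa)$ is below $\mathit{copy}(j,\kappa')$ only through some $(C,\mu)$ with $j\neq h$. Then $\kappa'=C_j=C'_j=\kappa$, so (6) holds. Lemma 2.3 completes the reduction. ∎

We turn to completeness. Following Halpern, a relation $\sqsupset$ on sets is *orderly* if it is preserved by enlarging the left side and shrinking the right side. It is *qualitative* if $X\cup Y\sqsupset Z$ and $X\cup Z\sqsupset Y$ imply $X\sqsupset Y\cup Z$. For an orderly qualitative relation, the following are immediate:

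- (F1) $X\sqsupset Y$ and $X\sqsupset Z$ imply $X\sqsupset Y\cup Z$.
- (F2) $X\cup Y\sqsupset Y$ implies $X\sqsupset Y$.
- (F3) $X\cup Y\sqsupset Z$ and $X\sqsupset Y$ imply $X\sqsupset Z$.

We omit braces around singletons.

**Lemma A.2:** *Let $\sqsupset$ and $\sqsupset_a$ be relations on the subsets of a finite set $\Lambda$ of labels. Suppose that, for all sets $U,V$ and labels $x,y,z$,*

*(i) $\sqsupset$ is irreflexive, orderly, and qualitative, and $U\sqsupset\emptyset$ whenever $U\ne\emptyset$;*

*(ii) $U\sqsupset_aV$ iff $u\sqsupset_av$ for all $u\in U$ and $v\in V$;*

*(iii) $x\sqsupset_ay$ implies $x\sqsupset y$;*

*(iv) $x\sqsupset_aV$ and $V\sqsupset y$ imply $x\sqsupset_ay$;*

*(v) if $x\sqsupset_ay$, $z\not\sqsupset y$, and $U\cup z\sqsupset x$, then $U\sqsupset x$.*

*Then there is a finite partial order, with worlds labeled by $\Lambda$ and every label used, in which $\succ^s$ and $\rhd_3$ agree with $\sqsupset$ and $\sqsupset_a$ on sets of labels.*

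**Proof:** Let $L(x)=\{y:x\sqsupset_ay\}$ and $F(x)=\{z:z\not\sqsupset y\text{ for some }y\in L(x)\}$. A *node* labeled $x$ is a pair $(x,U)$ such that $x\cup F(x)\subseteq U$ and $U\not\sqsupset x$. By (F2) and (v),
$$U\not\sqsupset x\quad\text{implies that}\quad(x,\ U\cup x\cup F(x))\text{ is a node.}\tag{$*$}$$
By (i), $\emptyset\not\sqsupset V$ for every $V$, so every label has a node. Put $(z,U')\succ(x,U)$ iff $U\subseteq U'$ and $z\notin U$. This relation is transitive and irreflexive.

First, $X\sqsupset x$ iff every node labeled $x$ has a node with a label in $X$ strictly above it. If $X\not\sqsupset x$, then $(*)$ gives a node with no such label strictly above it. Conversely, let $X\sqsupset x$ and let $(x,U)$ be a node. By orderliness, $X-U\ne\emptyset$. If $U\sqsupset z$ for all $z\in X-U$, then (F1) and (F3) give $U\sqsupset x$, which is false. So $U\not\sqsupset z$ for some $z\in X-U$, and $(*)$ supplies the required node. With (i) and (F1), it follows that $\succ^s$ agrees with $\sqsupset$.

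Second, if $x\sqsupset_ay$, then every node $(x,U')$ is strictly above every node $(y,U)$. Indeed, each $z\in U$ has $z\not\sqsupset y$, so $z\in F(x)\subseteq U'$. Also $x\notin U$, by (iii).

It remains to destroy unwanted all-pairs comparisons. Let $D(x)$ be the downward closure of the set of nodes with labels in $L(x)$. The worlds are the pairs $(\nu,\varepsilon)$, where $\nu$ is a node and $\varepsilon\in\{0,1\}$, and they carry the label of $\nu$. Put $(\nu',\varepsilon')\succ(\nu,\varepsilon)$ iff $\nu'\succ\nu$ and either $\varepsilon'=1$ or $\nu\in D(x)$, where $x$ is the label of $\nu'$.

This relation is transitive because $D(x)$ is closed downward. Each world has the same labels strictly above it as its node, so the first property survives. The second survives by the definition of $D$.

Finally, suppose that $x\not\sqsupset_ay$. Then $y\notin L(x)$, and $L(x)\not\sqsupset y$ by (ii) and (iv). By $(*)$, some node $\nu$ labeled $y$ has no label from $L(x)$ strictly above it, so $\nu\notin D(x)$. Thus no world $(\nu',0)$ labeled $x$ is strictly above $(\nu,0)$. By (ii), $\rhd_3$ agrees with $\sqsupset_a$. ∎

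**Proof of Theorem 4.1:** AX is sound (Halpern, 1997), and hence so is its mirror image. By Proposition 3.1, it suffices to check the other axioms in finite structures. There they follow directly from Lemma 2.1(a), together with Example 2.2 in the case of A6.

For completeness of $\mathrm{AX}^a$, extend a consistent formula $\theta$ to a maximal consistent set $\Gamma$. By L4, the set of $\varphi$ with $K\varphi\in\Gamma$ is closed under propositional consequence. It is also closed under conjunction. Indeed, $K\varphi$ gives $K(\neg(\varphi\wedge\psi)\Rightarrow\neg\psi)$, so L4 turns $\neg K(\varphi\wedge\psi)$ into $\neg K\psi$.

Let $\Lambda$ consist of the complete conjunctions $x$, over the primitive propositions of $\theta$, such that $(x\gg\mathit{false})\in\Gamma$. For each formula $\varphi$ over these propositions, $\Gamma$ then contains $K(\varphi\Leftrightarrow\varphi^\Lambda)$, where $\varphi^\Lambda$ is the disjunction of the members of $\Lambda$ that imply $\varphi$. By L4 and A2, we can replace $\varphi$ by $\varphi^\Lambda$ in any comparison without affecting membership in $\Gamma$.

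Define $\sqsupset$ and $\sqsupset_a$ on subsets of $\Lambda$ by membership in $\Gamma$ of the corresponding $\gg$- and $\gg_a$-comparisons. Condition (i) of Lemma A.2 follows from L2–L4 and the choice of $\Lambda$. Condition (ii) follows from A1–A3, and (iii)–(v) follow from A4–A6. The lemma gives a structure that agrees with $\Gamma$ on every comparison in $\theta$, and so satisfies $\theta$. The mirror-image system is complete by symmetry.

For $\mathrm{AX}^p$, the extra axiom ensures that $\gg$ and $\gg_p$ determine the same set $\Lambda$. Apply Lemma A.2 with $U\sqsupset_aV$ holding only when a side is empty. This gives a structure $M_1$ that agrees with $\Gamma$ on $\gg$. Symmetrically, we get a structure $M_2$ that agrees with $\Gamma$ on $\gg_p$. Both use every label in $\Lambda$.

Put all of $M_1$ strictly above all of $M_2$. Worlds of $M_1$ gain no new worlds above them, and every world of $M_2$ has all labels strictly above it. So the combined structure agrees with $M_1$ on $\gg$. Symmetrically, it agrees with $M_2$ on $\gg_p$. Hence it satisfies $\theta$. ∎
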